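# How Much Fresh Data Does Debiasing Need? A Near-Tight Lower Bound under Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

The Randomized Threshold Optimizer (RTO) of Alabdulmohsin and Lucic debiases a trained model, but its guarantees require a fresh sample withheld from training. We determine, up to logarithmic factors, how much of this sample retraining can save. Suppose that the learner's scores have mean absolute error $\delta$, that it may be run $R$ times, and that excess risk $\tau$ is tolerated. For small target bias, the fresh sample can shrink by a factor of $\min\{R,\tau/\delta\}$ and no further. The lower bound holds for all black-box procedures, including those that aggregate models arbitrarily and choose the withheld examples adaptively. A cross-fitted RTO with randomization width $\tau$ attains it.

## 1 Introduction

**Background.** Post-processing corrects a classifier by moving its decision thresholds, and the data used for this step matter. In one recent study, thresholds fitted on a random forest's own training records raised its parity gap from 0.235 to 0.363. Thresholds fitted on held-out records lowered it to 0.007 (Narla, 2026).

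The theory accordingly asks for held-out data. Given $m$ fresh examples, Alabdulmohsin and Lucic (2021) bound the bias of RTO by $\tilde O(m^{-1/2})$. With the best randomization width, they bound its excess risk by the mean absolute score error plus $O(m^{-1/6})$. The $m$ examples, however, are lost to the learner. Can they be recovered by training repeatedly, so that every example is fresh for some model?

Let $\mathcal X=[0,1]\times\{-1,+1\}$. The second coordinate $s(x)$ is the sensitive attribute, and its two values are equally likely. For a distribution $P$ on $\mathcal X\times\{0,1\}$, write $g(x)=2P(y=1\mid x)-1$. A predictor $h:\mathcal X\to[0,1]$ gives the probability of predicting 1. Its *bias* and *excess risk* are

$$\Delta(h)=\mathbb E[h\mid s=1]-\mathbb E[h\mid s=-1],\qquad \mathcal E(h)=\operatorname{err}(h)-\inf_{\Delta(h')=0}\operatorname{err}(h'),$$

where $\operatorname{err}$ is the misclassification probability.

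We have $N$ i.i.d. labelled examples. Fix $1\le m<N$ and put $n=N-m$. A learner $A$ maps a dataset to a model $f:\mathcal X\to[-1,1]$. The pair $(P,A)$ is *$\delta$-accurate* if $\mathbb E|f(x)-g(x)|\le\delta$ when $f$ is trained on $n$ i.i.d. examples and $x$ is independent of them. This is the error measure in Theorem 2 of the RTO paper, averaged over the training set.

**Definition 1 (Black-box debiaser).** A debiaser with $R$ runs receives the $N$ examples and a random seed. It calls $A$ at most $R$ times on adaptively chosen datasets, in which examples may be dropped, repeated, relabelled, reweighted or invented. It may evaluate the returned models at finitely many points. It then computes $h(x)$ from everything seen so far, the point $x$, and finitely many further evaluations of those models. There is no training at prediction time.

We show that the smallest worst-case bias compatible with excess risk $\tau$ is, up to logarithmic factors,

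$$\epsilon^\star=\frac1{\sqrt{\min\{N,Rm\}}}+\frac{r}{\sqrt{1+rm}},\qquad r=\frac\delta\tau. \tag{1}$$

Corollary 1 gives the precise conditions. When $rm\ge1$, the debiaser effectively has $\min\{N,\,Rm,\,m\tau/\delta\}$ fresh examples. This has three consequences.

1. At the accuracy level $\tau=O(\delta)$, the $m^{-1/2}$ guarantee of RTO is near-optimal even against polynomially many retrainings.
2. For larger $\tau$, retraining helps for at most about $\tau/\delta$ runs. Beating the second term of (1) by a polynomial factor requires superpolynomially many runs.
3. The randomization width of RTO, introduced to obtain consistency, also determines how far the algorithm can reuse training data.

**Remark.** These are worst-case statements under an accuracy assumption at one training size. If a learner is nearly as good on $N/2$ examples as on $N$, one should simply take $m=N/2$. We have not optimized constants.

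## 2 Related Work

Randomized post-processing for fairness goes back to Hardt et al. (2016). Woodworth et al. (2017) and Cotter et al. (2019) split the data so that fairness constraints generalize. Xian et al. (2023) obtain $m^{-1/2}$ rates for statistical parity from a fresh sample. The case $R=1$ of our upper bound recovers this known rate.

The closest lower bounds concern the evaluation of models. Blum et al. (1999) show that cross-validation is no worse than a single hold-out. Nachum et al. (2025) construct learners for which $k$-fold cross-validation is no better, up to a constant. Bian and Barber (2023) show that full conformal prediction and jackknife+ can lack training-conditional coverage. These results address particular methods. Talwar (2026) studies evaluation with neither fresh data nor access to training.

Definition 1 adapts the black-box tests of Kim and Barber (2023) and Luo and Barber (2024), except that our fitted models are accessed only through queries. Those papers study inference about an algorithm. A debiaser has more freedom than an evaluator, because it may replace the model by a predictor whose bias is easier to control. We know of no earlier lower bound that allows this freedom and relates score error, excess risk and withheld data.

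Our upper bound uses the standard cross-fitting decomposition (Chernozhukov et al., 2018). The main contribution is the lower bound, which applies Le Cam's two-point method to a new learner. One component of that learner samples from an exponential mechanism (McSherry and Talwar, 2007) through the Poisson functional representation (Li and El Gamal, 2018). Its analysis follows the idea of the Poisson matching lemma (Li and Anantharam, 2021). Shared randomness is used similarly to obtain replicability by Bun et al. (2023).

## 3 Near-Optimal Use of Retraining

**Notation.** Write $\psi_\gamma(u)=\max\{-1,\min\{1,2u/\gamma\}\}$ for the ramp of width $\gamma$. Logarithms are natural, and $\ell=\log(eR)$. The letter $c$ denotes a positive absolute constant that may change between statements.

**Algorithm.** We rotate the withheld examples and fit one threshold to the pooled held-out scores.

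> **Algorithm 1: Cross-fitted RTO with width $\gamma$.**
>
> **Training.** Fix $J=\min\{R,\lfloor N/m\rfloor\}$ disjoint folds $I_1,\dots,I_J$ of size $m$. Train $f_j$ on the $n$ examples outside $I_j$. Let $\hat t$ be the root of least absolute value of
> $$\sum_{j=1}^J\sum_{i\in I_j}\psi_\gamma\big(s(x_i)f_j(x_i)-t\big)=0.$$
>
> **Prediction.** Return $h=\frac1J\sum_j h_j$, where $h_j(x)=\frac12+\frac12\psi_\gamma\big(f_j(x)-\hat t\,s(x)\big)$.

If all scores lie in $[-F,F]$, the intermediate value theorem gives $|\hat t|\le F$. For $J=1$, this is the covariance form of RTO from Appendix D.1 of that paper, with the penalty and constraint centred at $1/2$.

The following variant of a classical counterexample for leave-one-out validation (see Kearns and Ron, 1999) shows why the width matters.

**Example 1 (Rotation alone is not enough).** Let $g\equiv0$, $m=1$ and $R=N$. Let each point carry a uniform sign $b(x)$. On the training set $T$, the learner returns $f(x)=\delta\,s(x)b(x)\prod_{x'\in T}b(x')$. Every held-out value of $sf$ equals $\delta\prod_{i\le N}b(x_i)$, so $\hat t$ equals this number. On new points, $sf$ is uniform on $\{\pm\delta\}$. Hence $|\Delta(h)|=\min\{1/2,\,2\delta/\gamma\}$ for every $N$.

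## 4 Theoretical Analysis

We first bound the bias and risk of the algorithm.

**Theorem 1 (Achievability).** *Let $(P,A)$ be $\delta$-accurate with scores in $[-F,F]$, where $F\le1$. Put $r_\gamma=\min\{1,\delta/\gamma\}$. Algorithm 1 satisfies*

$$\mathbb E|\Delta(h)|\le\frac{12}{\sqrt{\min\{N,Rm\}}}+\frac{17\,r_\gamma}{\sqrt{1+r_\gamma m}},\qquad \mathbb E\,\mathcal E(h)\le\delta+\frac\gamma{16}+\frac F2\,\mathbb E|\Delta(h)|.$$

The proof is in Appendix A. The part of each rule determined by $g$ is common to all folds and is measured on $Jm$ points. The remainder is measured on only $m$ points, but a wide ramp makes it small.

Our main result shows that no debiaser does much better.

**Theorem 2 (Lower bound).** *Let $0<\delta\le\tau\le10^{-4}$ and $r=\delta/\tau$. Suppose that a debiaser with $R$ runs satisfies $\mathbb E\,\mathcal E(h)\le\tau$ and $\mathbb E|\Delta(h)|\le\epsilon$ on every $\delta$-accurate pair whose scores are bounded by $10^4\tau$ in absolute value. Then*

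$$\epsilon\ge c\left(\frac1{\sqrt{\min\{N,Rm\}}}+\frac{r}{\sqrt{(rm+\ell)\,\ell\,\log(2/r)}}\right). \tag{2}$$

The proof is in Appendix B. For the second term, the learner's errors lie on a region of mass about $r$, so a random hold-out contains about $rm$ informative points. The debiaser has three natural ways to do better, and the construction blocks each of them.

- *It can pool many runs.* We correlate the errors so that all runs together reveal little more than one run.
- *It can detect unreliable test points by disagreement between models.* We round the errors so that most points in the region receive unanimous scores, just as reliable points do.
- *It can locate the region and withhold $m$ points from it.* The learner selects its region by a lottery favouring regions that are under-represented in its training set. Withholding points from the winner only strengthens its win. An implausibly strong win makes the learner return the zero model.

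Together, the two theorems give the minimax rate.

**Corollary 1 (Near-optimality).** *Suppose that $0<2\delta\le\tau\le10^{-4}$ and $\tau\ge20\epsilon^\star$. Among debiasers with $R$ runs and expected excess risk at most $\tau$ on all $\delta$-accurate pairs, the least worst-case value of $\mathbb E|\Delta(h)|$ lies between*

$$\frac{c\,\epsilon^\star}{\ell\sqrt{\log(2/r)}}\qquad\text{and}\qquad17\,\epsilon^\star.$$

*Proof.* For the lower bound, use $rm+\ell\le\ell(1+rm)$ in (2). For the upper bound, take $\gamma=\tau$ in Theorem 1. The excess risk is at most $(\frac12+\frac1{16}+\frac{17}{40})\tau\le\tau$. ∎

For instance, take $m=N^{0.5}$, $\delta=N^{-0.3}$ and $\tau=N^{-0.1}$. One run gives bias of order $N^{-0.25}$, and $N^{0.2}$ runs give order $N^{-0.35}$. Even $\exp(N^{o(1)})$ runs leave bias $N^{-0.35-o(1)}$.

The lower bound also shows that the dependence on $\gamma$ in Theorem 1 is necessary.

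**Corollary 2 (A wide ramp is necessary).** *For $\delta>0$ and $0<\gamma\le10^{-4}$, the worst-case value $\epsilon$ of $\mathbb E|\Delta(h)|$ for Algorithm 1 on $\delta$-accurate pairs satisfies (2) with $r_\gamma$ in place of $r$.*

*Proof.* The bracket in (2) is less than 3, so we may assume $\epsilon\le10^{-5}$. Let $\delta'=r_\gamma\gamma/2\le\min\{\delta,\gamma/2\}$. On $\delta'$-accurate pairs with $F=10^4\gamma$, Theorem 1 bounds the excess risk by $\gamma/2+\gamma/16+\gamma/20\le\gamma$. Apply Theorem 2 with $\delta'$ and $\tau=\gamma$. ∎

## 5 Conclusion

Under the accuracy assumption used to analyse RTO, retraining can replace only a limited part of the fresh sample. The limit is set by the ratio of tolerated excess risk to score error, and cross-fitted RTO reaches it up to logarithmic factors. We leave open whether those factors are necessary, and what can be gained from exponentially many runs or from training at prediction time.

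## A Proof of Theorem 1

### A.1 Bias

We use a standard maximal inequality.

**Lemma 1.** *Let $\phi_1,\dots,\phi_q$ be i.i.d. absolutely continuous random functions on $\mathbb R$, with $\phi_i(+\infty)=0$ and total variation $V_i$. Then*

$$\mathbb E\sup_t\Big|\frac1q\sum_i\big(\phi_i(t)-\mathbb E\phi_i(t)\big)\Big|\le4\sqrt{\mathbb EV_1^2/q}.$$

*Proof.* By symmetrization, the left side is at most $\frac2q\mathbb E\sup_t|\sum_i\varepsilon_i\phi_i(t)|$, with independent uniform signs $\varepsilon_i$. Condition on the functions and discard those with $V_i=0$. Draw independent $u_i$ with densities $|\phi_i'|/V_i$, so that

$$\phi_i(t)=-\mathbb E_u\big[V_i\operatorname{sign}(\phi_i'(u_i))\,\mathbb I\{u_i>t\}\big].$$

By Jensen's inequality, we may move $\mathbb E_u$ outside the supremum. Given the $u_i$, the supremum is a maximum of partial sums of independent centred variables of magnitudes $V_i$. Doob's inequality bounds its expectation by $2(\sum_iV_i^2)^{1/2}$. Another application of Jensen's inequality finishes the proof. ∎

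Let $P_j$ be the empirical measure of fold $j$, and let $\bar P=\frac1J\sum_jP_j$. We have $\Delta(h)=\mathbb E[s(2h-1)]$ and $s(2h_j-1)=\psi_\gamma(sf_j-\hat t)$. The equation defining $\hat t$ therefore gives

$$|\Delta(h)|\le\sup_t\big|(P-\bar P)\,\psi_\gamma(sg-t)\big|+\frac1J\sum_j\sup_t\big|(P-P_j)\,\phi_j(\cdot,t)\big|,$$

where $\phi_j(x,t)=\psi_\gamma(sf_j-t)-\psi_\gamma(sg-t)$.

For the first term, apply Lemma 1 to $1+\psi_\gamma(sg-t)$, whose variation is 2. The resulting bound is $8/\sqrt{Jm}$. This is at most $12/\sqrt{\min\{N,Rm\}}$, because $Jm\ge\frac12\min\{N,Rm\}$.

The function $\phi_j(x,\cdot)$ has variation $V=4\min\{1,|f_j(x)-g(x)|/\gamma\}$. Thus $\mathbb EV\le4r_\gamma$ and $\mathbb EV^2\le16r_\gamma$. Let $M$ be the expectation of the $j$th supremum. Lemma 1, applied conditionally on $f_j$, and Jensen's inequality give $M\le16\sqrt{r_\gamma/m}$. Since $|\phi_j|\le V/2$, we also have $M\le4r_\gamma$. Hence $M^2(1+r_\gamma m)\le272\,r_\gamma^2$, which proves the bias bound.

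### A.2 Excess Risk

Let $\Delta(h')=0$. Since $\mathbb E[sh]=\Delta(h)/2$,

$$\operatorname{err}(h)-\operatorname{err}(h')=\mathbb E_x[g(h'-h)]=\frac1J\sum_j\mathbb E_x\big[(g-\hat ts)(h'-h_j)\big]-\frac{\hat t}2\Delta(h).$$

Writing $u=f_j-\hat ts$, we have pointwise

$$(g-\hat ts)(h'-h_j)\le|g-f_j|+|u|\max\Big\{0,\frac12-\frac{|u|}\gamma\Big\}\le|g-f_j|+\frac\gamma{16}.$$

Take the supremum over $h'$, use $|\hat t|\le F$, and average over the sample. ∎

## B Proof of Theorem 2

### B.1 Reduction to Two Worlds

Put $\sigma=10^4\tau\le1$. For each term of (2), we construct two priors on pairs $(P,A)$, called worlds $b=0,1$. All the priors have the following form.

There are $L$ individuals in each group. We let $L\to\infty$ with every other parameter fixed. Each individual has an independent uniform *name* in $[0,1]$ and is identified with the point (name, group). It also carries an independent variable $Z\in[-1,1]$. The point $x$ is uniform on this population. We set $g=\sigma Z$ in group $+1$ and $g=0$ in group $-1$.

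Given a dataset, the learner lets $T$ be the first $n$ distinct individuals appearing in it. If there are fewer than $n$, it returns the zero model. Every model vanishes on $T$, on group $-1$, and outside the population. Its remaining values, specified below, lie in $[-\sigma,\sigma]$.

In group $-1$, any acceptance rate is optimal. Some unbiased predictor therefore attains the Bayes error, and

$$\mathcal E(h)=\mathbb E_x\big[|g|\cdot|h-\mathbb I\{g>0\}|\big]\ge0. \tag{3}$$

With probability $1-o(1)$, the sample consists of $N$ distinct individuals. Condition on which individuals they are and on their order, and call this set $S$.

Almost surely, the debiaser never uses the name of an unsampled individual, other than the point it is asked to predict. To see this, run it against an oracle that treats those names as lying outside the population. It produces finitely many points, independently of those names, and so misses them almost surely. The real execution then coincides with this one. Consequently, every run that returns a nonzero model has $T=S\setminus H$ for some $H\subset S$ with $|H|=m$.

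**Lemma 2.** *Fix $d>0$. Suppose that, for all large $L$, the score error averaged over the prior is at most $\delta/100$ in both worlds. Suppose also that, given $S$, there are a record $\omega$ with law $Q_b$ in world $b$, a set $\mathcal G$ of records, and an event $\mathcal N$ such that:*

*(a) $\int_{\mathcal G}\min\{dQ_0,dQ_1\}\ge1/10$, and $\Pr_b(\mathcal N\mid\omega)\ge3/4$ for $\omega\in\mathcal G$.*

*(b) Given $\omega\in\mathcal G$ and $\mathcal N$, the pairs $(g(x),h(x))$ of unsampled individuals are i.i.d. within each group. Let $\Delta_b(\omega)$ and $\mathcal E_b(\omega)$ be the bias and the quantity (3) computed from these laws.*

*(c) Every $\omega\in\mathcal G$ satisfies $\mathcal E_0(\omega)\ge\sigma/64$ or $\Delta_1(\omega)-\Delta_0(\omega)\ge d$.*

*Then $\epsilon\ge d/200$.*

*Proof.* Let $\mathcal F$ be the event that $\mathcal E(h)\ge\sigma/100$ or $|\Delta(h)|\ge d/3$. By (c), for each $\omega\in\mathcal G$, at least one world has $\mathcal E_b(\omega)\ge\sigma/64$ or $|\Delta_b(\omega)|\ge d/2$.

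The sampled individuals contribute $O(N/L)$ to $\mathcal E(h)$ and $\Delta(h)$. By (b) and Chebyshev's inequality, $\mathcal F$ therefore has probability $1-o(1)$ in that world given $\omega$ and $\mathcal N$, uniformly in $\omega$ and $S$. By (a),

$$\Pr\nolimits_0(\mathcal F)+\Pr\nolimits_1(\mathcal F)\ge\frac3{40}-o(1).$$

In either world, Markov's inequality shows that the pair is $\delta$-accurate with probability at least $99/100$. On such pairs, the debiaser's guarantees apply. Since $\mathcal E(h)\ge0$, Markov's inequality gives

$$\Pr\nolimits_b(\mathcal F)\le\frac1{100}+\frac{100\tau}\sigma+\frac{3\epsilon}d=\frac1{50}+\frac{3\epsilon}d.$$

Letting $L\to\infty$ yields $6\epsilon/d\ge0.035$. ∎

### B.2 The First Term

Let $q=\min\{N,Rm\}$ and $a=(2q)^{-1/2}$. Define $w(\pm\frac12)=\pm1$ and $w(\pm1)=\mp\frac12$. In world $b$, let

$$\Pr(Z=z)=\tfrac14\big(1+b\,a\,w(z)\big),\qquad z\in\{\pm\tfrac12,\pm1\}.$$

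The learner returns $f(x)=g(x)$ for individuals outside $T$. Its score error is $o(1)$.

The record contains the seed, the labelled sample, and the values of $Z$ on each withheld set $H$, revealed as the runs are made. At most $q$ values are revealed.

Both worlds have $\mathbb EZ=0$, so the labels are fair coins in both. Given the labels, the values of $Z$ are independent, each with likelihood ratio $1+aw(Z)$ between the worlds. Each newly revealed value thus has conditional $\chi^2$ divergence at most $a^2$. By the chain rule, $\mathrm{KL}(Q_1\|Q_0)\le qa^2=1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Hence (a) and (b) hold, with $\mathcal G$ the set of all records and $\mathcal N$ the sure event.

Given $\omega$, let $\bar h(z)$ be the prediction for an unsampled member of group $+1$ with $Z=z$, averaged over its name. This function is the same in both worlds, as is the mean prediction in group $-1$. With $\beta=\sum_z|\bar h(z)-\mathbb I\{z>0\}|$, we have

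$$\mathcal E_0(\omega)\ge\frac{\sigma\beta}{16},\qquad \Delta_1(\omega)-\Delta_0(\omega)=\frac a4\sum_zw(z)\bar h(z)\ge\frac a4\Big(\frac12-\beta\Big).$$

Distinguishing $\beta\ge1/4$ from $\beta<1/4$ gives (c) with $d=a/16$. Lemma 2 yields $\epsilon\ge c/\sqrt q$.

### B.3 The Learner for the Second Term

Now let $Z$ be a uniform sign in both worlds. Set

$$p=\frac{\delta}{200\sigma},\quad \lambda=\frac1{5(2pm+\ell)},\quad \mu=\frac1{10^4\,\ell\log(1/p)},\quad \alpha=e^{\lambda\mu}-1,\quad \theta=\sqrt\alpha.$$

Note that $p=r/(2\cdot10^6)$, $\lambda\le1/5$, $\mu\le10^{-4}$ and $\theta\le0.01$. All the randomness below is drawn once, as part of the prior. The resulting learner is deterministic.

**The lottery.** Let $\kappa=1-p+pe^{-\lambda}$. Let $t_1<t_2<\cdots$ be a Poisson process of rate $\kappa^{-n}$ on $(0,\infty)$. Candidate $k$ has a region $B_k$, which contains each individual independently with probability $p$. For a set $T$ of individuals, define its *clock* by

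$$C_k(T)=t_k\,e^{\lambda|B_k\cap T|}.$$

The candidate with the smallest clock *wins* on $T$. Almost surely, a unique winner exists for every $T$.

Fix $T$. Let $\pi_T$ be the law of a random set that includes individuals independently, with probability $pe^{-\lambda}/\kappa\le p$ inside $T$ and $p$ outside $T$. By the mapping theorem for Poisson processes,

$$\{(B_k,C_k(T))\}_k\ \text{ is Poisson with intensity }\ \kappa^{|T|-n}\,\pi_T\otimes\mathrm{Leb}. \tag{4}$$

Thus the winning clock is exponential with rate $\kappa^{|T|-n}$, and the winning region independently has law $\pi_T$. Given both, the other candidates form the process (4) restricted to larger clocks.

**The errors.** For each candidate $k$ and each nonempty set $U$ of individuals, draw independently

$$Y^k_U\sim\mathrm{Normal}\big(b\theta,\ t_k^{-\mu}\alpha^{1-|U|}\big),$$

where the second parameter is the variance. These means are the only difference between the worlds. For $x\notin T$, put

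$$\xi_k(T,x)=(1+\alpha)^{-|B_k\cap T|}\sum_{U\subseteq B_k\cap T}\alpha^{|U|}\,Y^k_{U\cup\{x\}}.$$

Condition on the lottery. The weights sum to one, so $\xi_k(T,x)$ has mean $b\theta$. For $T\subseteq T'$ and $x\notin T'$, the binomial theorem gives

$$\operatorname{Cov}\big(\xi_k(T,x),\xi_k(T',x)\big)=t_k^{-\mu}(1+\alpha)^{-|B_k\cap T'|}=C_k(T')^{-\mu}. \tag{5}$$

**The model.** Let $k$ win on $T$. If $C_k(T)<p$, the learner returns the zero model. Otherwise we call the run *active*, and for $x\notin T$ in group $+1$ the learner returns

$$f(x)=\begin{cases}\sigma Z_x,&x\notin B_k,\\ \sigma\operatorname{sign}\xi_k(T,x),&x\in B_k.\end{cases}$$

**Score error.** With probability $1-o(1)$, the $n$ training points and the test point are distinct. By (4), the zero model is then returned with probability $1-e^{-p}\le p$, and the test point lies in the winning region with probability $p$. These events cost at most $\sigma$ and $2\sigma$ respectively, and only in group $+1$. The average score error is therefore at most $\frac32\sigma p+o(1)$, which is below $\delta/100$ for large $L$.

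### B.4 What Retraining Reveals

Let $*$ denote the winner on the whole sample $S$, and write $C^*=C_*(S)$. The record $\omega$ consists of:

- the seed, the labelled sample, and the values of $Z$ on $S$;
- the time $t_*$ and the set $B_*\cap S$;
- all $Y^*_U$ with $\emptyset\ne U\subseteq B_*\cap S$.

The record determines $C^*$. Let $\mathcal G=\{1/2\le C^*\le1\}$.

**The records overlap.** By Jensen's inequality, $\kappa^m\ge e^{-\lambda pm}\ge e^{-1/10}$. Thus $C^*$ is exponential with rate in $[0.9,1]$, and $\Pr(\mathcal G)\ge1/5$.

The first two parts of the record have the same law in both worlds. Given these parts, the KL divergence between the Gaussian parts is, on $\mathcal G$,

$$\frac{\theta^2}2\,t_*^\mu\sum_{\emptyset\ne U\subseteq B_*\cap S}\alpha^{|U|-1}\le\frac{\theta^2}{2\alpha}(C^*)^\mu\le\frac12.$$

Pinsker's inequality now gives $\int_{\mathcal G}\min\{dQ_0,dQ_1\}\ge\frac15\cdot\frac12$.

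**The winner rarely changes.** Consider an ideal execution in which the learner uses candidate $*$ on every $T$, including in the test $C_*(T)<p$. The training phase of this execution is determined by $\omega$. Let $H_1,\dots,H_{R'}$, with $R'\le R$, be the withheld sets of those runs whose datasets contain at least $n$ distinct individuals.

Let $\mathcal N$ be the event that no candidate $k\ne*$ satisfies

$$C_k(S)\le C^*e^{\lambda|B_k\cap H_j|}\quad\text{for some }j\le R'. \tag{6}$$

On $\mathcal N$, for all $k\ne*$ and all $j$,

$$C_k(S\setminus H_j)>C^*\ge C_*(S\setminus H_j).$$

By induction over the runs, the real and ideal executions then coincide.

If $R'=0$, the event $\mathcal N$ is certain. Otherwise, condition on $\omega\in\mathcal G$. The sets $H_j$ are now fixed, and the other candidates form the process (4) for $S$ on $(C^*,\infty)$. The expected number of them satisfying (6) is

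$$\kappa^mC^*\,\mathbb E_{B\sim\pi_S}\Big[\max_je^{\lambda|B\cap H_j|}-1\Big]\le\Big(\sum_j\mathbb E\,e^{|B\cap H_j|}\Big)^\lambda-1\le(Re^{2pm})^\lambda-1\le e^{1/5}-1<\frac14.$$

Here we used concavity of $u\mapsto u^\lambda$ and the bound $(1+(e-1)p)^m\le e^{2pm}$. Hence $\Pr_b(\mathcal N\mid\omega)\ge3/4$, and (a) holds.

**Unsampled individuals are independent.** Given $\omega$, the event $\mathcal N$ depends only on the other candidates. On $\mathcal N$, the pair $(g(x),h(x))$ of an unsampled individual is determined by $\omega$, its group, and

$$\Big(\text{its name},\ \ Z_x,\ \ \mathbb I\{x\in B_*\},\ \ (Y^*_{U\cup\{x\}})_{U\subseteq B_*\cap S}\Big).$$

Given $\omega$, these collections are i.i.d. and independent of the other candidates. By (4), the indicator has mean $p$. This proves (b).

### B.5 Accuracy Forces Bias

Fix $\omega\in\mathcal G$, and let $T_j$ range over the active runs of the ideal execution. An unsampled member of group $+1$ presents the debiaser with a vector of signs, one for each active run. Let $\bar h(\cdot)\in[0,1]$ be the prediction as a function of this vector, averaged over the name. This function is the same in both worlds. Put

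$$\beta=\tfrac12\big(1-\bar h(+,\dots,+)\big)+\tfrac12\,\bar h(-,\dots,-).$$

If no run is active, both vectors are empty and $\beta=1/2$.

Individuals outside $B_*$ present the constant vector $(Z,\dots,Z)$, so $\mathcal E_0(\omega)\ge\frac12(1-p)\sigma\beta$. If $\beta\ge1/16$, this is at least $\sigma/64$, and (c) holds. Assume from now on that $\beta<1/16$.

Consider an unsampled $x\in B_*$ in group $+1$. Write

$$W=\xi_*(S,x),\qquad D_j=\xi_*(T_j,x)-W.$$

By (5), $W$ is normal with mean $b\theta$ and variance $v=(C^*)^{-\mu}\in[1,2^\mu]$. Also by (5), the vector $(D_j)$ is centred Gaussian, is independent of $W$, and has the same law in both worlds. Since the runs are active,

$$\operatorname{Var}D_j=C_*(T_j)^{-\mu}-v\le p^{-\mu}-1\le\frac2{10^4\,\ell}.$$

The standard bound on Gaussian maxima gives

$$\mathbb E\max_j|D_j|\le\sqrt{2\log(2R)\cdot\frac2{10^4\,\ell}}\le0.02.$$

The density of $W$ is at most $0.4$. Therefore all the signs $\operatorname{sign}(W+D_j)$ equal $\operatorname{sign}W$, except with probability at most $0.8\cdot0.02=0.016$.

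Define

$$X=\bar h\big((\operatorname{sign}(W+D_j))_j\big)-\mathbb I\{W>0\}.$$

In world 0, the sign of $W$ is uniform. Hence

$$\mathbb E_0X^2\le\mathbb E_0|X|\le\beta+0.016<0.08.$$

Let $u=\theta/\sqrt v$, so that $0.99\,\theta\le u\le0.01$. Let $\Lambda$ be the likelihood ratio of $(W,(D_j))$ in world 1 relative to world 0. It depends only on $W$, and $\mathbb E_0(\Lambda-1)^2=e^{u^2}-1$.

Predictions outside $B_*$ and in group $-1$ have the same law in both worlds. With $\Phi$ the standard normal distribution function, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\Delta_1(\omega)-\Delta_0(\omega)&=p\Big(\Phi(u)-\tfrac12+\mathbb E_0[X(\Lambda-1)]\Big)\\&\ge p\Big(0.398\,u-\sqrt{0.08\,(e^{u^2}-1)}\Big)\ge0.11\,pu\ge\frac{p\theta}{10}.\end{aligned}$$

Thus (c) holds with $d=p\theta/10$. Since $\theta^2\ge\lambda\mu$ and $p=r/(2\cdot10^6)$, Lemma 2 yields

$$\epsilon\ge\frac{p\sqrt{\lambda\mu}}{2000}\ge\frac{c\,r}{\sqrt{(rm+\ell)\,\ell\,\log(2/r)}}.$$

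Averaging this inequality with the one from Section B.2 proves (2). ∎
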